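# Separable controlled invariant sets and overlapping decompositions into small subsystems by linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable controlled invariant set lets the subsystems of a network be controlled independently. Existing methods for finding one give sufficient conditions and take the decomposition as given. We consider discrete-time linear systems with polytopic constraints and disturbances, and subsystems of dimension at most $k$. We give a linear program, of size polynomial in the system size and in $1/\epsilon$ for fixed $k$, that returns a separable invariant set whenever one exists with a disturbance margin $\epsilon$. The coupling graph, the shapes of the sets and the local state feedback laws are unrestricted. The program can also search over all decompositions into blocks of at most $k$ states. If any of them works with margin $\epsilon$, it returns a safe modular controller whose blocks may overlap. Finding a working partition, in contrast, is NP-hard already for $k=2$. For a given decomposition we also obtain an exact existence criterion and a distributed algorithm. For fixed $k$, $\epsilon$ and coupling bound, its number of rounds is logarithmic in the number of subsystems, which is optimal for deterministic algorithms.

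## I. Introduction

Correct-by-construction synthesis becomes expensive quickly as the state dimension grows, so large systems have to be designed in parts. For safety specifications, a natural interface between the parts is a product of sets, one per subsystem. Each subsystem stays in its own set on the assumption that the others stay in theirs.

Nilsson and Ozay [1] posed the problem of finding such sets for coupled linear systems. They restricted it to linear feedback and to a fixed polytopic template, and relaxed the resulting nonconvex problem to sufficient linear matrix inequalities. They named three directions for further work: characterizing the systems that admit separable invariant sets, decomposing a system automatically, and distributing the computation.

Other approaches also fix a parametrization. These include scalings of given sets [2], finitely many contract parameters [3], [4], and semidefinite inner approximations [5]. The closest is that of Ghasemi, Sadraddini and Belta [6], who scale the generators of user-supplied zonotopes and negotiate the scalings through a convex potential. When these methods fail, a separable invariant set may still exist. Methods that are complete up to a margin are available for a single system [7], but they work in the full state space. Overlapping decompositions are classical [8] and have been used for safety synthesis [9], with the decomposition supplied by the designer.

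Our main contribution is one linear program that searches over the sets, the nonlinear local controllers and the decomposition together. For linear systems with polytopic data and blocks of at most $k$ states, we prove the following.

1. For a given decomposition, the program either returns a separable invariant set or proves that none exists with margin $\epsilon$. For fixed $k$ it runs in time polynomial in the system size and $1/\epsilon$.
2. If no decomposition is given, a program of size $(N/\epsilon)^{O(k)}$ times a polynomial in the system size competes with every partition of the $N$ states. Its solution can be fractional, but it needs no rounding, because a fractional solution is itself a safe controller with overlapping blocks.
3. For a given decomposition, a separable invariant set exists if and only if a family of decoupled tests is passed. If one exists with margin $\epsilon$, then $d$ subsystems can find one in $O(\log d)$ rounds of communication, for fixed $k$, $\epsilon$ and coupling bound.
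4. Unless P = NP, the overlap in item 2 cannot be removed, and $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$. The template-restricted problem of [1] is NP-hard even with a constant margin.

Several ingredients are borrowed. Interpolating inputs between vertices goes back to [10], and jointly convex conditions on a polytope and its vertex inputs appear in [11]. Representing a convex body by one support point per direction is used in geometric tomography [12]. Sums of small overlapping blocks are familiar from matrices of bounded factor width [13], and reconstructing the disturbance inside the controller is standard in system level synthesis [14]. The distributed algorithm is a multiplicative weights method [15], and its lower bound uses the high-girth argument of [16].

Section II fixes notation and Section III states the problems. Section IV contains the results, Section V gives two examples, and Section VI concludes. The longer proofs are in the Appendix.

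## II. Preliminaries

We write $\mathbb B$ for the unit ball of the $\infty$-norm, $\|A\|$ for the induced matrix norm, and $\oplus$ for the Minkowski sum. The support function of a bounded set $K$ is $h_K(c)=\sup_{x\in K}c^Tx$. It is additive under Minkowski sums. If $K'$ is closed and convex, then $K\subset K'$ if and only if $h_K\le h_{K'}$.

For $C\subset\{1,\dots,N\}$, the matrix $J_C$ pads a vector in $\mathbb R^C$ with zeros, so $J_C^T$ selects the coordinates in $C$. Polytopes in the problem data are nonempty, bounded and given by rational inequalities. Disturbance sets may also be linear images of such polytopes. The *system size* is the bit length of the data.

Fix an integer $k\ge1$ and a rational $\epsilon\in(0,1]$, and put
$$q=\lceil 4k/\epsilon\rceil,\qquad M=2(2q+1)^{k-1}.$$
For $n\le k$, let $\Theta_n=\{\theta\in q^{-1}\mathbb Z^n:\|\theta\|_1=1\}$. This set has at most $M$ elements. We write $\Theta_C$ for $\Theta_{|C|}$.

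**Lemma 1.** Let $n\le k$ and $r\ge 0$. Let $K\subset\mathbb R^n$ be nonempty and bounded, and let $K'\subset r\mathbb B$ be nonempty, closed and convex. If
$$h_K(\phi)+r\epsilon/2\le h_{K'}(\phi)\qquad\text{for all }\phi\in\Theta_n,$$
then $K\subset K'$.

## III. Problem formulation

Consider $d$ subsystems with states $x_i\in\mathbb R^{n_i}$ and dynamics
$$x_i^+=A_{ii}x_i+\sum_{j\ne i}A_{ij}x_j+B_iu_i+w_i. \tag{1}$$
The disturbances lie in polytopes $W_i$, and the inputs and states must stay in polytopes $U_i$ and $S_i$. We scale the coordinates so that $S_i\subset\mathbb B$.

**Problem 1** ([1]). Find nonempty sets $X_i\subset S_i$ such that for every $i$ and every $x_i\in X_i$ there is $u_i\in U_i$ with
$$\{A_{ii}x_i+B_iu_i\}\oplus\bigoplus_{j\ne i}A_{ij}X_j\oplus W_i\subset X_i. \tag{2}$$

A solution has *margin* $\epsilon$ if it remains a solution when each $W_i$ is replaced by $W_i\oplus\epsilon\mathbb B$. The closed convex hulls of a solution form a solution with the same margin, since $S_i$ and $U_i$ are compact and convex.

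For the decomposition problem we start from a system with no given structure:
$$x^+=Ax+Bu+w,\qquad x\in\mathbb R^N,\quad w\in W,\quad Fx+Gu\le f. \tag{3}$$
Here $W$ is a polytope, and the constraints include $x\in\mathbb B$. A *dictionary* $\mathcal C$ is a family of candidate blocks $C\subset\{1,\dots,N\}$ that covers all coordinates, with $1\le|C|\le k$. Each block comes with a coordinate subspace $\mathcal I_C$ of inputs that it may drive.

**Definition 1.** A *design* consists of weights $p_C\ge0$ with $\sum_{C\ni i}p_C=1$ for every coordinate $i$, nonempty sets $Z_C\subset p_C\mathbb B\subset\mathbb R^C$, and maps
$$v_C:Z_C\to\mathcal I_C,\qquad y_{DC}:Z_C\to\mathbb R^D\qquad(C,D\in\mathcal C).$$
For every choice of points $z_C\in Z_C$, they must satisfy
$$\sum_D J_D\,y_{DC}(z_C)=AJ_Cz_C+Bv_C(z_C)\qquad\text{for all }C, \tag{4}$$
$$\sum_C\big(FJ_Cz_C+Gv_C(z_C)\big)\le f, \tag{5}$$
$$\Big\{\sum_C y_{DC}(z_C)\Big\}\oplus p_DJ_D^TW\subset Z_D\qquad\text{for all }D. \tag{6}$$
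The design has margin $\epsilon$ if these conditions hold with $W\oplus\epsilon\mathbb B$ in place of $W$.

Block $C$ holds a share $z_C$ of the state and chooses an input from that share alone. By (4), it splits its effect on the next state into messages $y_{DC}$ to the blocks $D$. Condition (6) says that every block can absorb its messages and its share of the disturbance.

If the dictionary is a partition, then $p_C=1$ and (4) determines the messages. The conditions then say that $\prod_CZ_C$ is invariant and safe under the feedback $u=\sum_Cv_C(J_C^Tx)$. We call such a design *separable*. For system (1), with $\mathcal I_C$ the subsystem's own inputs, separable designs are exactly the solutions of Problem 1 together with their feedback laws. A separable design on a partition contained in $\mathcal C$ extends by zeros to a design on $\mathcal C$.

Designs with overlapping blocks are also safe controllers.

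**Proposition 1.** For any design, $X=\bigoplus_CJ_CZ_C$ is a robustly controlled invariant set of (3). Suppose that initially $x=\sum_CJ_Cz_C$ with $z_C\in Z_C$. Apply $u=\sum_Cv_C(z_C)$, measure $x^+$, and update
$$z_D^+=\sum_Cy_{DC}(z_C)+p_DJ_D^Tw,\qquad w=x^+-\sum_{C,D'}J_{D'}\,y_{D'C}(z_C).$$
Then $x=\sum_C J_Cz_C$, $z_C\in Z_C$ and $Fx+Gu\le f$ hold at all times.

*Proof.* By (4), the computed $w$ is the true disturbance. Since $\sum_Dp_DJ_DJ_D^T=I$, we have $\sum_DJ_Dz_D^+=x^+$. Condition (6) gives $z_D^+\in Z_D$, and (5) gives the constraints. ∎

The update of $z_D$ uses only the measured coordinates in $D$ and the messages sent to blocks that meet $D$.

**Problem 2.** Given (3) and a dictionary, find a design.

## IV. Main results

### A. Computation of invariant sets and decompositions

We represent each $Z_C$ by points $z_C^\theta$, one for each $\theta\in\Theta_C$. Requiring a successor to be a convex combination of these unknown points would be a bilinear constraint. Instead we use each point twice. It is a vertex at which the controller has to act, and it is also a witness that $Z_C$ extends at least to $\theta^Tz_C^\theta$ in direction $\theta$.

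The variables are $p_C\ge0$, vectors $t_C$, scalars $s_{DC}^\phi$, and
$$z_C^\theta\in\mathbb R^C,\qquad v_C^\theta\in\mathcal I_C,\qquad y_{DC}^\theta\in\mathbb R^D.$$
For all coordinates $i$, all $C,D\in\mathcal C$, all $\theta\in\Theta_C$ and all $\phi\in\Theta_D$, we impose
$$\sum_{C\ni i}p_C=1,\qquad \|z_C^\theta\|_\infty\le p_C, \tag{7a}$$
$$\sum_DJ_Dy_{DC}^\theta=AJ_Cz_C^\theta+Bv_C^\theta, \tag{7b}$$
$$FJ_Cz_C^\theta+Gv_C^\theta\le t_C,\qquad \sum_Ct_C\le f, \tag{7c}$$
$$\phi^Ty_{DC}^\theta\le s_{DC}^\phi, \tag{7d}$$
$$\sum_Cs_{DC}^\phi+p_D\big(h_W(J_D\phi)+\epsilon/2\big)\le\phi^Tz_D^\phi. \tag{7e}$$
The numbers $h_W(J_D\phi)$ are computed beforehand. Thus (7) is a linear program of size polynomial in the system size, the bit length of $\epsilon$, $|\mathcal C|$ and $M$.

**Theorem 1.**

(a) Every feasible point of (7) gives a design. Its sets $Z_C=\operatorname{conv}\{z_C^\theta\}_\theta$ have at most $M$ vertices, and its maps are piecewise affine.

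(b) If there is a design with margin $\epsilon$, with arbitrary sets and arbitrary maps, then (7) is feasible.

*Proof.* See the Appendix. ∎

**Corollary 1.** For fixed $k$, each of the following can be done in time polynomial in the system size and $1/\epsilon$.

(a) Given (1) with all $n_i\le k$, either solve Problem 1 or certify that it has no solution with margin $\epsilon$.

(b) Given (3), either find a design with blocks of size at most $k$, or certify that no partition into such blocks has a separable design with margin $\epsilon$, however the inputs are assigned.

*Proof.* For (a), take the given partition as the dictionary. For (b), take all blocks of size at most $k$ and let each of them drive all inputs. Then $|\mathcal C|M=(2N/\epsilon)^{O(k)}$. In both cases, infeasibility of (7) is the certificate. ∎

**Remark 1.** Running (7) with $W\oplus\eta\mathbb B$ for $\eta=0,\epsilon,2\epsilon,\dots$ finds a design whose margin is within $2\epsilon$ of the best possible, provided the first run is feasible.

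**Remark 2.** One may set $y_{DC}=0$ whenever neither the states nor the inputs of $C$ act directly on $D$. Theorem 1(a) still holds, and so does Theorem 1(b) for separable designs. Messages then follow the physical coupling.

**Remark 3.** Adding the inputs of neighboring subsystems to $\mathcal I_C$ allows feedback of the form $u_i=\sum_j\kappa_{ij}(x_j)$. This includes the block-sparse linear gains considered in [1]. Constraints that couple several blocks are allocated among them by the variables $t_C$.

### B. Networks that admit separable invariant sets

We return to system (1). A *contract* for subsystem $i$ is a pair $(V,X)$ of nonempty compact convex sets, with $X\subset S_i$, such that
$$\forall x\in X\ \ \exists u\in U_i:\qquad\{A_{ii}x+B_iu\}\oplus V\oplus W_i\subset X.$$
The family $\mathcal K_i$ of these contracts depends on subsystem $i$ alone.

A *price system* $P$ assigns a finite list $P_i$ of vectors in $\mathbb R^{n_i}$ to every subsystem. Define
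$$\Phi_i(P)=\max_{(V,X)\in\mathcal K_i}\Big[\sum_{c\in P_i}h_V(c)-\sum_{l\ne i}\sum_{c\in P_l}h_X(A_{li}^Tc)\Big],$$
with $\Phi_i=-\infty$ if $\mathcal K_i$ is empty. Subsystem $i$ is paid for the interference that it tolerates and charged for the interference that it causes.

**Theorem 2.** Problem 1 has a solution if and only if $\sum_i\Phi_i(P)\ge0$ for every price system $P$.

*Proof.* See the Appendix. ∎

This criterion needs no margin and no bound on the dimensions. Whenever the circular problem is infeasible, one finite price system and $d$ independent single-system problems prove it.

### C. Distributed computation

Prices also give an algorithm. Assume $n_i\le k$, and let $L\ge1$ satisfy $\sum_{j\ne i}\|A_{ij}\|\le L$ for all $i$. Each subsystem knows its own data, the couplings into and out of it, and $d,k,L,\epsilon$.

Let $\mathcal L_i$ be the polytope of all $z_i^\theta\in S_i$, $v_i^\theta\in U_i$ and $a_i^\phi\in[-L,L]$ that satisfy
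$$\phi^T(A_{ii}z_i^\theta+B_iv_i^\theta)+a_i^\phi+h_{W_i}(\phi)+\epsilon\le\phi^Tz_i^\phi\qquad(\theta,\phi\in\Theta_{n_i}). \tag{8}$$
For $l\ne i$ and $\phi\in\Theta_{n_l}$, put $g_{li}^\phi=\max_\theta\phi^TA_{li}z_i^\theta$. Set $\beta=\epsilon/(16L^2)$ and start with all prices $\pi_i^\phi=1$. Repeat the following two steps $T=\lceil64L^2\epsilon^{-2}\ln(dM)\rceil$ times.

1. Subsystem $i$ receives its neighbors' prices and minimizes
$$\sum_{l\ne i}\sum_\phi\pi_l^\phi g_{li}^\phi-\sum_\phi\pi_i^\phi a_i^\phi$$
over $\mathcal L_i$. This is a linear program.
2. It receives the values $g_{ij}^\phi$, forms the residuals $r_i^\phi=\sum_{j\ne i}g_{ij}^\phi-a_i^\phi$, and multiplies $\pi_i^\phi$ by $1+\beta r_i^\phi$.

Let bars denote averages over the iterations. Subsystem $i$ *rejects* if $\mathcal L_i$ is empty or some $\bar r_i^\phi$ exceeds $\epsilon/2$. Otherwise it outputs $X_i=\operatorname{conv}\{\bar z_i^\theta\}_\theta$.

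**Theorem 3.**

(a) If no subsystem rejects, the sets $X_i$ solve Problem 1. If Problem 1 has a solution with margin $\epsilon$, no subsystem rejects.

(b) Let $k=3$, $L=3$ and $\epsilon=1/20$. Consider any deterministic algorithm that communicates only between coupled subsystems and solves Problem 1 whenever a solution with margin $\epsilon$ exists. It needs $\Omega(\log d)$ rounds for infinitely many $d$, even with unique identifiers and unbounded messages.

*Proof.* See the Appendix. ∎

### D. Using separable invariant sets for local tasks

It was observed in [1] that enlarging the invariant sets can make local tasks unrealizable. Different tasks may therefore call for different sets. With a margin, the network can move between them.

**Proposition 2.** Let $(X_i)$ and $(X_i')$ be compact convex solutions of Problem 1 with margin $\epsilon$. For each $\tau\in[0,1]$, the sets $X_i(\tau)=(1-\tau)X_i\oplus\tau X_i'$ form a solution with margin $\epsilon$. Local controllers that share only a clock can steer every state of $\prod_iX_i$ safely into $\prod_iX_i'$ in $\lceil2/\epsilon\rceil$ steps.

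*Proof.* Split each state into its two summands and combine the corresponding inputs. This proves the first claim. If $|\tau-\tau'|\le\epsilon/2$, the support functions of $X_i(\tau)$ and $X_i(\tau')$ differ by at most $\epsilon\|c\|_1$. The margin therefore places all successors from $\prod_iX_i(\tau)$ in $\prod_iX_i(\tau')$. ∎

Consider finitely many local reachability tasks. Suppose that each can be completed in bounded time, from any state, within its own solution with margin $\epsilon$. Cycling through these solutions completes every task infinitely often.

### E. Discussion about conservativeness

Corollary 1 makes two concessions. It needs a margin, and it may return overlapping blocks. The next theorem shows that both are forced for efficient algorithms. It also shows that fixing a template can make the problem harder.

**Theorem 4.** There is a constant $\epsilon_0>0$ for which the following hold, even for systems without inputs.

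(a) For blocks of size at most two, it is NP-hard to distinguish systems (3) that have a separable design with margin $\epsilon_0$ from those that have no separable design.

(b) Let $n_i\le2$, and admit only origin-symmetric parallelograms and intervals, the simplest template of [1]. Within this class, it is NP-hard to distinguish solvability of Problem 1 with margin $\epsilon_0$ from unsolvability.

(c) Let $n_i\le2$. Unless P = NP, no algorithm distinguishes solvability of Problem 1 with margin $\epsilon$ from unsolvability in time polynomial in the system size and $\log(1/\epsilon)$.

*Proof.* See the Appendix. ∎

Some limitations remain. The size of (7) is exponential in $k$, and we do not claim that the exponent is optimal. Completeness is relative to the designs of Definition 1, so a system with no such design may still have a safe controller of another kind. An overlapping design needs memory and messages at run time, whereas a solution of Problem 1 needs neither.

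## V. Examples

Both examples are solved by hand. We have not implemented (7) numerically.

### A. An exact disturbance threshold

The first example of [1] is a chain of three planar subsystems,
$$x_i^+=0.8R(\pi/4)x_i+u_i+0.1\sum_{|j-i|=1}x_j+w_i.$$
The bounds are $\|x_i\|_\infty\le1$, $\|u_i\|_\infty\le0.65$ and $\|w_i\|_\infty\le\omega$. A solution is reported there for $\omega=0.4$. We determine the largest feasible $\omega$ over all sets and all local feedback laws.

Given a solution, let $Y_i$ be the set of values $0.8Rx_i+u_i$ under its feedback law. Let $a_i$ and $y_i$ be the averages of $h_{X_i}$ and $h_{Y_i}$ over the four axis directions. Let $b_i$ be the average of $h_{X_i}$ over the four diagonal directions of Euclidean length one. By sublinearity, the diagonal average of $h_{Y_i}$ is at least $y_i/\sqrt2$. With $\Gamma$ equal to $0.1$ times the adjacency matrix of the chain, we obtain
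$$y\ge0.8b-0.65\cdot\mathbf 1,\qquad a\ge y+\Gamma a+\omega\mathbf 1,\qquad b\ge y/\sqrt2+\Gamma b+\sqrt2\,\omega\mathbf 1.$$
Both $I-\Gamma$ and $(1-0.8/\sqrt2)I-\Gamma$ have nonnegative inverses, so equalities give the least solution. The constraint $a_2\le1$ then gives $\omega\le\omega^*\approx0.5469$.

At $\omega^*$, the equalities give $y\approx(0.146,0.295,0.146)$ and $a\approx(0.793,1,0.793)$. Let $\Diamond$ be the unit ball of the $1$-norm, and define octagons by
$$X_i=y_i\Diamond\oplus\bigoplus_j\Gamma_{ij}X_j\oplus\omega^*\mathbb B.$$
Checking the axis and diagonal directions shows that $0.8RX_i\subset y_i\Diamond\oplus0.65\mathbb B$. These sets solve Problem 1, so $\omega^*$ is the exact threshold.

### B. Overlap can replace arbitrarily large blocks

For $r\ge3$ and $l\in\mathbb Z/r\mathbb Z$, consider the scalar states
$$s^+=w,\qquad a_l^+=s,\qquad e_l^+=a_l-a_{l+1}.$$
Let $|w|\le1/2$, require $|e_l|\le3/4$, and bound the other states by one. If a partition separates $a_l$ from $a_{l+1}$, an invariant product set contains a point with $a_l=1/2$ and $a_{l+1}=-1/2$. Then $e_l^+=1$. Every separable design therefore has a block of size at least $r$.

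Now give weight one to the blocks $\{s\}$ and $\{e_l\}$, and weight $1/2$ to each pair $\{a_l,a_{l+1}\}$. Block $\{s\}$ takes the set $|s|\le1/2+\epsilon$ and sends $(s/2,s/2)$ to every pair. Each pair takes the set
$$\{(t,t):|t|\le1/4+\epsilon/2\}\oplus(\epsilon/2)\mathbb B.$$
The messages to $e_l$ and its margin add up to at most $1/2+4\epsilon$. This is a design with margin $1/16$. By Theorem 1, program (7) with $k=2$ and $\epsilon=1/16$ succeeds for every $r$.

## VI. Conclusions

For subsystems of bounded dimension, the separable invariance problem of [1] can be solved in polynomial time up to an arbitrarily small margin, over all sets and all local state feedback laws. The same linear program can choose the decomposition, provided that blocks may overlap. For a given decomposition, prices characterize feasibility exactly and lead to a distributed algorithm with logarithmically many rounds.

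Open questions include the best dependence on $k$, decompositions that involve an unknown change of coordinates, and subsystems that measure only part of their own state.

## Appendix

### A. Proof of Lemma 1

The set $\Theta_n$ contains the standard basis vectors and their negatives, so $K\subset r\mathbb B$. Both support functions are therefore $r$-Lipschitz in the $1$-norm.

Let $\|c\|_1=1$. Round each $q|c_j|$ up or down so that the sum remains $q$, divide by $q$, and restore the signs. This gives $\phi\in\Theta_n$ with $\|c-\phi\|_1\le n/q\le\epsilon/4$. Hence
$$h_K(c)\le h_K(\phi)+r\epsilon/4\le h_{K'}(\phi)-r\epsilon/4\le h_{K'}(c).\qquad∎$$

### B. Proof of Theorem 1

*(a)* Let $Z_C=\operatorname{conv}\{z_C^\theta\}_\theta$, which lies in $p_C\mathbb B$ by (7a). Triangulate $Z_C$ using its vertices, and choose one label $\theta$ for each vertex. This gives piecewise affine barycentric coordinates $\lambda_\theta(z)$. Define
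$$v_C(z)=\sum_\theta\lambda_\theta(z)v_C^\theta,\qquad y_{DC}(z)=\sum_\theta\lambda_\theta(z)y_{DC}^\theta.$$
Then (4) follows from (7b), and (5) follows from (7c).

The left side of (6) is contained in
$$K=\bigoplus_C\operatorname{conv}\{y_{DC}^\theta\}_\theta\oplus p_DJ_D^TW.$$
For $\phi\in\Theta_D$, constraints (7d) and (7e) give
$$h_K(\phi)+p_D\epsilon/2\le\phi^Tz_D^\phi\le h_{Z_D}(\phi).$$
Lemma 1 with $r=p_D$ gives $K\subset Z_D$.

*(b)* Keep the weights of the given design. For every $C$ and $\theta$, choose $z_C^\theta\in Z_C$ with
$$\theta^Tz_C^\theta\ge h_{Z_C}(\theta)-p_C\epsilon/2.$$
This is also possible when $p_C=0$, since then $Z_C=\{0\}$. Put $v_C^\theta=v_C(z_C^\theta)$ and $y_{DC}^\theta=y_{DC}(z_C^\theta)$. Then (7a) and (7b) hold.

Let $t_C$ be the componentwise maximum of $FJ_Cz_C^\theta+Gv_C^\theta$ over $\theta$. For each row, apply (5) with a maximizing point chosen independently in every block. This gives (7c).

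Finally, put $s_{DC}^\phi=\max_\theta\phi^Ty_{DC}^\theta$, so that (7d) holds. Apply (6) with margin $\epsilon$, again with a maximizing point in every block. Since $\|\phi\|_1=1$,
$$\sum_Cs_{DC}^\phi+p_D\big(h_W(J_D\phi)+\epsilon\big)\le h_{Z_D}(\phi)\le\phi^Tz_D^\phi+p_D\epsilon/2.$$
This is (7e). ∎

### C. Proof of Theorem 2

Each $\mathcal K_i$ is closed under Minkowski convex combinations, by the splitting argument of Proposition 2. Its members are uniformly bounded because $S_i$, $U_i$ and $W_i$ are bounded. It is closed in the Hausdorff metric because $U_i$ is compact. By Blaschke's selection theorem, $\mathcal K_i$ is compact.

Problem 1 is solvable if and only if there are contracts $(V_i,X_i)\in\mathcal K_i$ with $\bigoplus_{j\ne i}A_{ij}X_j\subset V_i$. In terms of support functions, this says
$$\rho_i(c):=\sum_{j\ne i}h_{X_j}(A_{ij}^Tc)-h_{V_i}(c)\le0\qquad\text{for all }i,c. \tag{9}$$
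The subsystems choose their contracts independently, so
$$\sum_i\Phi_i(P)=-\min_{\prod_i\mathcal K_i}\ \sum_i\sum_{c\in P_i}\rho_i(c).$$
Thus (9) implies the criterion.

Conversely, suppose that (9) has no solution. We may assume that every $\mathcal K_i$ is nonempty. Each $\rho_i(c)$ is continuous on the compact set $\prod_i\mathcal K_i$, so finitely many of the inequalities (9) are already inconsistent.

The corresponding vector of values $\rho_i(c)$ ranges over a compact convex set that misses the nonpositive orthant. Strict separation gives nonnegative multipliers whose weighted sum of these values is positive throughout the set. Absorb the multipliers into the vectors $c$ by positive homogeneity. The resulting price system has $\sum_i\Phi_i(P)<0$. ∎

### D. Proof of Theorem 3

*(a)* Suppose that no subsystem rejects. The averaged variables lie in $\mathcal L_i$. Each $g_{ij}^\phi$ is convex in the points $z_j^\theta$, so
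$$\sum_{j\ne i}h_{X_j}(A_{ij}^T\phi)\le\sum_{j\ne i}\bar g_{ij}^\phi\le\bar a_i^\phi+\epsilon/2.$$
Substitute this in (8) and apply Lemma 1 with $r=1$. This proves (2) at every point $\bar z_i^\theta$, with input $\bar v_i^\theta$. Convex combinations give (2) on all of $X_i$.

Now suppose that there is a solution with margin $\epsilon$. We may take its sets to be compact. Let $z_i^\theta$ maximize $\theta^Tx$ over the $i$th set, let $v_i^\theta$ be a valid input there, and put $a_i^\phi=\sum_{j\ne i}g_{ij}^\phi$. This is a point of $\prod_i\mathcal L_i$ with all residuals zero.

The local objectives add up to $\sum_{i,\phi}\pi_i^\phi r_i^\phi$. This sum is therefore nonpositive at the minimizers, in every iteration. It follows that the total price never increases and stays at most $dM$.

We have $|r_i^\phi|\le2L$, so $|\beta r_i^\phi|\le1/8$ and all prices stay positive. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the final value of any one price gives
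$$\beta T\bar r_i^\phi-4\beta^2L^2T\le\ln(dM).$$
Hence $\bar r_i^\phi\le4\beta L^2+\ln(dM)/(\beta T)\le\epsilon/2$.

*(b)* Let $H$ be a graph of maximum degree three with an arbitrary orientation. Give each edge a subsystem
$$c^+=w,\qquad a^+=u,\qquad b^+=c-u,\qquad |w|\le3/4,\quad|u|\le1.$$
Give each vertex a scalar subsystem. Its next state is the sum of $a$ over its outgoing edges and $b$ over its incoming edges. All states are bounded by one.

If $H$ is a forest, root it and direct the load of each edge to its child endpoint, using $u=c$ or $u=0$. Take boxes with $|c|\le0.8$, the loaded coordinate bounded by $0.85$, and the other bounded by $0.05$. Each vertex receives at most $0.95$. This is a solution with margin $1/20$.

If $H$ is cubic, there is no solution. The set of an edge contains points with $c=\pm3/4$, and hence points with $a+b=\pm3/4$. Its widths in $a$ and in $b$ therefore sum to at least $3/2$. At each vertex, the three incident widths sum to at most $2$. This gives $(3/2)|E(H)|\le2|V(H)|$, contradicting $|E(H)|=(3/2)|V(H)|$.

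There are arbitrarily large cubic graphs of girth $g=\Omega(\log d)$, where $d=|V(H)|+|E(H)|$ [17]. Suppose that an algorithm uses $T<g-3$ rounds on the solvable instances above with $d$ subsystems. Run it for $T$ rounds on such a cubic graph.

Whether the outputs satisfy the requirements at subsystem $i$ depends only on the data of subsystems within distance $T+1$ of $i$. The edges of $H$ whose subsystems lie within distance $T+2$ of $i$ form a forest. Replace all other edge subsystems by isolated vertices, keeping their identifiers. This gives a forest instance with the same $d$, on which $i$ and its neighbors produce the same outputs. The requirements therefore hold at $i$. Since $i$ was arbitrary, the outputs solve the cubic instance, a contradiction. ∎

### E. Proof of Theorem 4

Parts (a) and (b) reduce from 3-SAT with three distinct variables in each clause.

*(a)* For each variable $v$, introduce scalar states
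$$s_v^+=w_v,\qquad a_v^+=b_v^+=c_v^+=s_v,\qquad|w_v|\le1/5.$$
Represent the literal $v$ by $a_v-b_v$ and the literal $\neg v$ by $b_v-c_v$. Each clause has a state whose next value is the sum of its three literals. All states are bounded by one.

Given a satisfying assignment, use the block $\{a_v,b_v\}$ if $v$ is true and $\{b_v,c_v\}$ if it is false. Leave the other coordinates as singletons. Give each pair the set $\{(t,t):|t|\le1/5+\epsilon\}\oplus\epsilon\mathbb B$, and give each singleton its smallest invariant interval with margin $\epsilon$. A true literal contributes at most $2\epsilon$, and a false one at most $2/5+4\epsilon$. Each clause state is bounded by $4/5+11\epsilon$. The design therefore has margin $1/55$.

Conversely, take a separable design with blocks of size at most two. Call $v$ true exactly when $\{a_v,b_v\}$ is a block. The two coordinates of a false literal then lie in different blocks.

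For every sign vector $\sigma$, the invariant set contains a point with $a_v=b_v=c_v=\sigma_v/5$ for all $v$. Such a point is reached by applying a constant disturbance twice. Suppose that a clause is violated. Among its six coordinates, each block contains at most one per variable. We can thus choose a point in each block's set so that all six coordinates have magnitude $1/5$ and the signs of their coefficients. The product set contains the combined point, where the next clause state is $6/5$. This is a contradiction.

*(b)* On $\mathbb R^2$, let $\ell_1=x_1$, $\ell_2=x_2$ and $\ell_3=-x_1-x_2$. The hexagon $H=\{x:|\ell_j(x)|\le1,\ j=1,2,3\}$ is the unit ball of the norm
$$\|x\|_H=\max_j|\ell_j(x)|=\tfrac12\sum_j|\ell_j(x)|.$$
Let $X=[-a,a]\oplus[-b,b]$ contain $H$, and put $t_j=|\ell_j(a)|+|\ell_j(b)|$.

Choose a functional $\gamma$ of dual norm one that vanishes on $b$. Then $1\le h_X(\gamma)=|\gamma(a)|\le\|a\|_H$. Likewise $\|b\|_H\ge1$, so $t_1+t_2+t_3\ge4$.

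If equality holds, then $\|a\|_H=\|b\|_H=|\gamma(a)|=1$, and we claim that some $t_j$ equals one. If $a$ is in the relative interior of an edge of $H$, then $\gamma=\pm\ell_j$ for some $j$. Hence $\ell_j(b)=0$ and $t_j=1$. The same argument applies to $b$. If both are vertices, some $\ell_j$ vanishes at $a$ and has modulus one at $b$. This proves the claim.

Consequently, $t_3\le3/2$ and $t_1+t_2\le5/2$ force $(t_1,t_2)$ to be $(1,3/2)$ or $(3/2,1)$. The first case is attained by $a=(1,-1/2)$ and $b=(0,1)$, and the second by swapping the coordinates. By compactness, there is a rational $\xi\in(0,1]$ such that
$$t_3\le3/2+\xi,\quad t_1+t_2\le5/2+\xi\quad\Longrightarrow\quad\max(t_1,t_2)>17/12. \tag{10}$$

For each variable $v$, introduce these subsystems:

- a planar subsystem $x_v^+=w_v\in H$, with $\|x_v\|_\infty\le2$;
- three scalar subsystems $r_{vj}^+=\ell_j(x_v)$, with $|r_{v1}|,|r_{v2}|\le2$ and $|r_{v3}|\le3/2+\xi$;
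- a scalar subsystem $o_v^+=r_{v1}+r_{v2}$, with $|o_v|\le5/2+\xi$.

Each clause has a scalar subsystem bounded by $17/4$. It sums $r_{v1}$ over its literals $v$ and $r_{v2}$ over its literals $\neg v$. Dividing all states by five puts the constraints in $\mathbb B$.

Given a satisfying assignment, choose the parallelogram with $t_1=1$ for true variables and the one with $t_2=1$ for false variables. Every clause sum is at most $4$, so all constraints have a fixed positive slack. The network has three layers with bounded row sums. Slightly dilating the sets therefore gives a margin that does not depend on the formula.

Conversely, in any solution from the template, the parallelogram of $x_v$ contains $H$ and satisfies the hypothesis of (10). Call $v$ true exactly when $t_1\le17/12$. The interval of every false literal then has half-width greater than $17/12$. A violated clause would exceed its bound $17/4$.

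*(c)* Let $\alpha_1,\dots,\alpha_r$ be positive integers forming an instance of PARTITION, and put $\Lambda=1+\sum_l\alpha_l$. For $b\in\{0,1\}$, define the integer
$$\psi(b)=\sum_{\sigma\in\{\pm1\}^r}|b+\sigma^T\alpha|.$$
Pairing $\sigma$ with $-\sigma$ shows that $\psi(1)-\psi(0)$ is the number of sign vectors with $\sigma^T\alpha=0$.

Build layers $0,\dots,r$, each with two planar subsystems constrained to $\mathbb B$. In layer zero, the next state is a disturbance in the segment $[-1,1](b,1)^T/(2\Lambda)$. For $l\ge1$, let
$$x_{l,\pm}^+=\frac12\begin{pmatrix}1&\pm\alpha_l\\0&1\end{pmatrix}(x_{l-1,+}+x_{l-1,-}).$$
Add a scalar subsystem whose next state is the first coordinate of $(x_{r,+}+x_{r,-})/2$, and bound it by $\tau$.

Every solution contains the sets obtained by propagating the disturbance segments through the layers. These sets lie in $\mathbb B/2$, and the last interval has half-width $\psi(b)/(2^{r+1}\Lambda)$. Any product of the shear matrices from distinct layers has norm at most $\Lambda$. Adding a margin $\epsilon$ thus enlarges each set by at most $(r+2)\Lambda\epsilon\,\mathbb B$.

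For an integer $0\le j\le2^r\Lambda$, take
$$\epsilon=\frac{1}{2^{r+4}(r+2)\Lambda^2},\qquad\tau=\frac{j+1/2}{2^{r+1}\Lambda}.$$
Problem 1 is solvable with margin $\epsilon$ if $\psi(b)\le j$, and it is unsolvable if $\psi(b)\ge j+1$. An algorithm polynomial in the system size and $\log(1/\epsilon)$ would compute $\psi(0)$ and $\psi(1)$ by bisection. It would therefore decide PARTITION in polynomial time. ∎

## References

[1] P. Nilsson and N. Ozay, "Synthesis of separable controlled invariant sets for modular local control design," arXiv:1510.02990, 2015.

[2] S. V. Raković, B. Kern and R. Findeisen, "Practical set invariance for decentralized discrete time systems," *IEEE Conf. Decision and Control*, 2010.

[3] Y. Chen, J. Anderson, K. Kalsi, S. H. Low and A. D. Ames, "Compositional set invariance in network systems with assume-guarantee contracts," arXiv:1810.10636, 2018.

[4] A. Eqtami and A. Girard, "A quantitative approach on assume-guarantee contracts for safety of interconnected systems," *European Control Conf.*, 2019.

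[5] W. Lin and E. Bitar, "Decentralized control of constrained linear systems via assume-guarantee contracts," arXiv:2004.03262, 2020.

[6] K. Ghasemi, S. Sadraddini and C. Belta, "Compositional synthesis for linear systems via convex optimization of assume-guarantee contracts," arXiv:2208.01701, 2022.

[7] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," arXiv:1601.00416, 2016.

[8] M. Ikeda and D. D. Šiljak, "Overlapping decompositions, expansions and contractions of dynamic systems," *Large Scale Systems*, 1980.

[9] P.-J. Meyer, A. Girard and E. Witrant, "Compositional abstraction and safety synthesis using overlapping symbolic models," arXiv:1704.07124, 2017.

[10] P.-O. Gutman and M. Cwikel, "Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states," *IEEE Trans. Automatic Control*, 1986.

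[11] M. E. Villanueva, M. A. Müller and B. Houska, "Configuration-constrained tube MPC," *Automatica*, 2024.

[12] R. J. Gardner and M. Kiderlen, "A new algorithm for 3D reconstruction from support functions," *IEEE Trans. Pattern Analysis and Machine Intelligence*, 2009.

[13] E. G. Boman, D. Chen, O. Parekh and S. Toledo, "On factor width and symmetric H-matrices," *Linear Algebra and its Applications*, 2005.

[14] J. Anderson, J. C. Doyle, S. Low and N. Matni, "System level synthesis," arXiv:1904.01634, 2019.

[15] S. A. Plotkin, D. B. Shmoys and É. Tardos, "Fast approximation algorithms for fractional packing and covering problems," *Mathematics of Operations Research*, 1995.

[16] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Computing*, 1992.

[17] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg*, 1963.
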